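# PREDICTING THE LOSS OF A RANDOM DATA MIXTURE: A SHARP THRESHOLD IN THE NUMBER OF TRAINING RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data mixing laws are fitted on random mixtures of $K$ data sources and validated on further random mixtures. We determine how many training runs this takes when $K$ is large. We study the loss formula shared by least squares, maximum likelihood and Bayesian kernel regression, with no restriction on the model dimension or the source covariances. For Dirichlet($a$) mixtures and error $\epsilon$ in log-loss, the optimal number of runs is $\epsilon^{-\Theta(1)}\log K$ if $a>1$, $e^{\Theta(1/\epsilon^2)}\log K$ if $a=1$, and $K^{\Theta(\log(1/\epsilon))}$ if $a<1$. Uniform subsampling of each source lies exactly at the threshold. The upper bounds use only random runs, and the lower bounds hold for arbitrary adaptive experiments. Above the threshold, every such loss is approximated by a matrix product formula whose size is polynomial in $1/\epsilon$ and independent of both $K$ and the dimension. For $a\ge1$, logarithmically many runs also suffice for any learner that satisfies three inequalities on its sensitivity to data.

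## 1 INTRODUCTION

Training corpora are now divided into hundreds of sources, and each experiment on their proportions costs a training run. A common response is to train on some random mixtures, fit a formula to the losses, and check the formula on held-out mixtures. This is useful only if the number of runs stays manageable as sources are added. Does it?

We begin from Anonymous (n.d.), who model the loss on $n$ samples with composition $q$ as
$$n^{-\alpha}C(q),\qquad C(q)=\sum_{i=1}^M\Big(\sum_{k=1}^K\lambda_{ik}q_k\Big)^{-1}. \tag{1}$$
They derive this form from the trace formula of optimal experimental design, assuming that the source covariances are nearly simultaneously diagonalizable. The derivation gives one term per model parameter. Their experiments use $K+1$ terms and three or four uniformly subsampled sources, and they leave open whether the approach extends to many sources.

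We answer this question for the trace formula itself, without diagonalizability and in any dimension. The answer depends on how often a source is nearly absent from the mixtures to be predicted. Suppose that a source falls below a fraction $t$ of its usual size with probability of order $t^a$. For large $K$ we prove the following.

| Mixtures | Example | Runs needed for error $\epsilon$ |
|---|---|---|
| $a>1$ | Dirichlet(2) | $\epsilon^{-\Theta(1)}\log K$ |
| $a=1$ | Dirichlet(1), uniform subsampling | $e^{\Theta(1/\epsilon^2)}\log K$ |
| $a<1$ | sparse Dirichlet | $K^{\Theta(\log(1/\epsilon))}$ |

Prediction therefore can scale, even to far more sources than runs. A budget polynomial in $K$ and $1/\epsilon$ suffices if and only if $a>1$.

The upper bounds rest on two facts. First, the log-loss has a holomorphic extension with bounded imaginary part, which forces interactions among many sources to be small. Second, the remaining interactions, although superpolynomially many, are generated by products of small matrices.

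**Related work** Regression on random mixtures is used by Liu et al. (2024) and Chen et al. (2026). The latter report that about linearly many runs find a good mixture, and they compare sparse with dense designs empirically. Baniecki et al. (2026) analyze designs for a linear response, and Mao & Du (2026) do so for second-order response surfaces. Dai & Zheng (2026) and Wu et al. (2026) derive mixing laws and minimax risks in theoretical models. Our subject is the cost of learning such a law when its dimension is unbounded. We know of no earlier matching bounds for this problem, or of an earlier appearance of the threshold.

The closest mathematical work concerns bounded polynomials of degree $D$ on the Boolean cube. Eskenazis & Ivanisvili (2022) learn them from logarithmically many samples, with a factor $\epsilon^{-O(D)}$. A factor of this kind also appears for the operator products studied by Arunachalam et al. (2024). Eskenazis et al. (2023) bound the metric entropy by $2^{O(D)}\epsilon^{-4}\log K$ plus a term depending on $D$ and $\epsilon$. We need $D$ of order $\log(1/\epsilon)$, where these results do not give a polynomial budget. Dimension-free rates for parametric elliptic equations also concern inverses of affine operator families, but assume uniform ellipticity and summability over the parameters (Cohen & DeVore, 2015; Bachmayr et al., 2015). We assume neither.

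Several of our tools are borrowed. The reduction to few sources is the argument of Friedgut (1998), which Austin (2016) adapted to Lipschitz functions. The matrix truncation follows the tensor-train algorithm of Oseledets (2011). Learning from a net goes back to Benedek & Itai (1991). The condition $a\ge1$ is the one in Carleson's (1962) embedding theorem, although we do not use that theorem.

## 2 PROBLEM STATEMENT AND A FIRST OBSERVATION

Write $x=nq\in(0,\infty)^K$ for the amounts of data taken from the sources. A *trace law* is a function
$$L(x)=\operatorname{Tr}\Big(\Sigma^*\Big(\Sigma_0+\sum_{k=1}^Kx_k\Sigma_k\Big)^{-1}\Big). \tag{2}$$
The matrices are positive semidefinite, of any finite dimension $d$, with $\Sigma^*\ne0$ and $\sum_{k\ge0}\Sigma_k$ invertible.

With $\Sigma_0=0$, this is the leading term of the excess loss for least squares and well-specified maximum likelihood (Anonymous, n.d., Section 3). Diagonal matrices then give (1) with $\alpha=1$. With $\Sigma_0$ invertible, it is the Bayes risk of a Gaussian linear model with prior precision $\Sigma_0$ and information matrix $\sum_kx_k\Sigma_k$.

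A *design with exponent* $a>0$ sets $x_k=n_k\xi_k$, where the $n_k$ are fixed and the $\xi_k$ are i.i.d. with one of two laws:

- **Subsampling:** $\Pr(\xi_k\le t)=t^a$ on $[0,1]$. The case $a=1$ is the protocol of Anonymous (n.d.).
- **Dirichlet:** $\xi_k\sim\mathrm{Gamma}(a,1)$. For equal $n_k$, the composition is Dirichlet$(a,\dots,a)$.

All results hold for both laws. We absorb $n_k$ into $\Sigma_k$ and use logarithmic coordinates:
$$f(u)=\log L(e^{u_1},\dots,e^{u_K}),\qquad U_k=\log\xi_k,\qquad \|g\|^2=\mathbb E|g(U)|^2 .$$
We also call $f$ a trace law.

A *run* at any $u\in\mathbb R^K$ returns $f(u)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. Let $N_a(K,\epsilon)$ be the least number of runs with which some procedure achieves $\|\hat f-f\|\le\epsilon$ with probability at least $2/3$, for every trace law. The procedure may be randomized and adaptive. Throughout, $K\ge2$, and $c,C$ denote positive constants that depend only on $a$ and $\sigma$ and may change from line to line.

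**Orthogonal toy data:** Suppose that each source informs its own coordinate, so that $L=\sum_k1/\xi_k$. If $a>1$, then $\mathbb E[1/\xi_k]$ is finite and the sum concentrates. If $a<1$, the scarcest source typically contributes a constant fraction of the loss. If $a=1$, it does so with probability of order $1/\log K$. This law is easy to learn, but it shows when the loss can single out one source among many. Section 4 builds hard instances from this effect.

## 3 METHOD AND THEORY

Our main result is the following. All proofs are in the appendix.

**Theorem 3.1.** *Let $\epsilon\le c$.*

1. *If $a>1$, then $N_a(K,\epsilon)\le\epsilon^{-C}\log K$. If also $K\ge\epsilon^{-C}$, then $N_a(K,\epsilon)\ge c\,\epsilon^{-2/(a-1)}\log K$.*
2. *If $a=1$, then $N_a(K,\epsilon)\le e^{C/\epsilon^2}\log K$. If also $K\ge e^{C/\epsilon^2}$, then $N_a(K,\epsilon)\ge e^{c/\epsilon^2}\log K$. Moreover, $N_1(K,1/K)\ge K^{c\log K/\log\log K}$ for large $K$.*
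3. *If $a<1$ and $K\ge1/\epsilon$, then $K^{c\log(1/\epsilon)}\le N_a(K,\epsilon)\le K^{C\log(1/\epsilon)}$.*

*The upper bounds are attained with independent runs drawn from the design. The lower bounds hold even when $\Sigma_0=0$.*

For the upper bounds we truncate an expansion of $f$, compress its coefficients, and select among the resulting candidates.

### 3.1 Decay of interactions

Define the sensitivity to source $k$ as $w_k=-\partial_kf$. Call a twice continuously differentiable $f$ *regular* if
$$w_k\ge0,\qquad \sum_kw_k\le1,\qquad|\partial_kw_k|\le w_k. \tag{3}$$
The first inequality says that more data does not hurt. The second says that doubling all the data at most halves the loss. The third says that doubling a source changes its own sensitivity by at most a factor of two. Every trace law is regular (Lemma A.2).

For one coordinate, let $E_l$ be conditional expectation on the partition into $2^l$ intervals of equal probability. For $l\ge1$, the range of $\Delta_l=E_l-E_{l-1}$ has an orthonormal basis of $2^{l-1}$ Haar functions, which we say have *level* $l$.

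A *letter* is a pair $(k,\phi)$ of a source and a Haar function. For a set $S$ of letters with distinct sources, put $\phi_S(u)=\prod_{(k,\phi)\in S}\phi(u_k)$, and let $\ell(S)$ be the sum of the levels in $S$. The $\phi_S$ form an orthonormal basis. Write
$$f_S=\mathbb E[f\phi_S],\qquad f^{\le D}=\sum_{\ell(S)\le D}f_S\phi_S .$$

**Proposition 3.1.** *For all positive integers $D,m,l$:*

1. *If $a>1$ and $f$ is a trace law, then $\|f-f^{\le D}\|^2\le Ce^{-cD}$.*
2. *If $a\ge1$ and $f$ is regular, then $\|f-f^{\le D}\|^2\le C/D$.*
3. *If $a>0$ and $f$ is a trace law, then $\|f-f^{\le ml}\|^2\le Ce^{-cm}+CK2^{-l}$.*

### 3.2 A functional form of bounded size

Fix a set $J$ of sources. A *matrix product law* of depth $D$ and width $R$ is a function
$$g=g_\emptyset+\sum_S\Big(\sum_{(i_1,\dots,i_m)}W^{m,m}_{i_m}\cdots W^{m,1}_{i_1}\Big)\phi_S. \tag{4}$$
The outer sum is over nonempty $S$ with sources in $J$ and $\ell(S)\le D$. The inner sum is over the orderings of $S$, with $m=|S|$. The matrices $W_i^{m,j}$ have at most $R$ rows and columns and are shaped so that each product is a scalar. There are at most $1+D^22^D|J|R^2$ parameters.

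**Proposition 3.2.** *Let $a>0$, $D\ge1$ and $0<\epsilon<1$. For every trace law $f$, some matrix product law $g$ of depth $D$, with $|J|,R\le(2^D/\epsilon)^C$, satisfies $\|f^{\le D}-g\|\le\epsilon$. Moreover, $g-g_\emptyset$ can be taken from a list that does not depend on $f$ and has log-cardinality at most $(2^D/\epsilon)^C\log K$.*

For $a>1$, Proposition 3.1 allows $D=O(\log(1/\epsilon))$. Thus $\epsilon^{-C}$ parameters describe every trace law to error $\epsilon$, whatever $K$ and $d$ are.

### 3.3 General learners and extrapolation

An actual learner follows (2) only approximately, if at all. The fitting procedure tolerates this.

**Theorem 3.2.** *Let $f^\circ$ be the expected log-loss of any learning algorithm, with $\mathbb E(f^\circ-\mathbb Ef^\circ)^4\le B$. Suppose that independent runs are drawn from the design, with conditionally centered noise of variance at most $\sigma^2$. Let $\epsilon\le c$. With probability at least $0.9$ one can find $\hat f$ such that*
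$$\|\hat f-f^\circ\|\le\inf_{f\in\mathcal F}\|f-f^\circ\|+\epsilon,$$
*using the following numbers of runs, up to a factor depending on $B$:*

1. *the upper bounds of Theorem 3.1, if $\mathcal F$ is the class of trace laws;*
2. *$e^{C/\epsilon^2}\log K+e^{C/\epsilon^4}$, if $a\ge1$ and $\mathcal F$ is the class of regular functions.*

Part 2 assumes no linear structure. For example, it covers any neural network whose learning curves satisfy (3).

Mixing laws are used at larger data sizes than they are fitted on, and they are often scored by $r^2=1-\|\hat f-f\|^2/\operatorname{Var}f$. The next two statements address these uses.

**Corollary 3.1.** *Let $a>1$, and suppose that the loss is $n^{-\alpha}\operatorname{Tr}(\Sigma^*(\sum_kq_k\Sigma_k)^{-1})$ with $\alpha$ unknown. Let $\lambda\ge2$ and $\epsilon\le c$. Then $\epsilon^{-C}\log K+C\epsilon^{-2}\log^2\lambda$ runs at the scale of the design suffice, with probability $2/3$, to predict the log-loss at $\lambda x$ to root mean square error $\epsilon$.*

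**Corollary 3.2.** *Consider trace laws with $\Sigma_0=0$, and let $\delta\le c$. If $a>1$, then $(K/\delta)^C$ runs give $r^2\ge1-\delta$ with probability $2/3$. If $a<1$ and $K\ge1/\delta$, the same guarantee requires $K^{c\log(1/\delta)}$ runs.*

## 4 HARD INSTANCES

Our instances are electrical networks in which the conductance of each edge is a positive multiple of some $x_k$. The effective resistance between two terminals is a trace law with $\Sigma_0=0$. To see this, ground one terminal, let $\Sigma_k$ be the reduced Laplacian of the edges of source $k$, and let $\Sigma^*$ project onto the other terminal. Statistically, each source measures differences between pairs of parameters.

For an integer $b\ge2$ and a sufficiently large constant $C_0$, define
$$\Lambda=\begin{cases}C_0b&a>1,\\ C_0b\log b&a=1,\\ C_0b^{1/a}&a<1,\end{cases}\qquad p_b=b\Lambda^{-a}.$$
Thus $p_b$ has order $b^{1-a}$, $1/\log b$ and $1$ in the three cases. Put $I_\sigma=\frac12\log(1+\sigma^{-2})$.

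### 4.1 A hidden set of sources

Reserve one source, numbered $0$. For a set $A$ of $b$ other sources, let
$$L_A=\frac1{x_0}+\Big(x_0+\frac1{Y_A}\Big)^{-1},\qquad Y_A=\frac1\Lambda\sum_{k\in A}\frac1{x_k}. \tag{5}$$
The loss rises when a member of $A$ is scarce, so an accurate predictor must approximately identify $A$.

**Proposition 4.1.** *If $b\ge C$, $K>b^2$ and $\epsilon^2\le cp_b$, then $N_a(K,\epsilon)\,I_\sigma\ge cb\log K$.*

### 4.2 A hidden table

Take source $0$ and $m$ blocks of $b$ sources, indexed by $(j,k)$. Given a table $\tau\in\{1,2\}^{[b]^m}$, define resistances indexed by words $v$ over $[b]$:
$$R_v=\frac{\tau_v\Lambda}{x_0}\quad(|v|=m),\qquad R_v=\sum_{k=1}^b\Big(x_{j,k}+\frac1{R_{vk}}\Big)^{-1}\quad(|v|=j-1<m). \tag{6}$$
The loss is $R_\emptyset$. The scarcest source in each block supplies one digit of an address, and the loss is sensitive to the table entry at that address.

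**Proposition 4.2.** *If $K>mb$ and $2\epsilon\le(cp_b)^m$, then $N_a(K,\epsilon)\,I_\sigma\ge\epsilon^2b^m/3-\log2$.*

## 5 DISCUSSION

The cost of predicting model performance from data composition is governed by the mixtures on which predictions are scored. When sources are rarely close to absent, the model dimension costs nothing and the number of sources costs a logarithm. For sparse mixtures, no functional form or adaptive design avoids a power of $K$ that grows with the accuracy.

The results have limits. We count runs rather than computation, and our estimator searches an exponentially long list. The bounds match only up to constants in the exponents. The exponential lower bound at $a=1$ uses exponentially many sources, and the table instances have dimension comparable to their number of entries. Finally, accuracy on a random mixture does not imply accuracy at the best mixture. We do not know whether (4) can be fitted in polynomial time.

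## REFERENCES

Anonymous. Predicting the impact of dataset composition on model performance. Manuscript under review, n.d.

S. Arunachalam, A. Dutt, F. Escudero Gutiérrez, and C. Palazuelos. Learning low-degree quantum objects. *arXiv:2405.10933*, 2024.

T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*, 2016.

M. Bachmayr, A. Cohen, and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. *arXiv:1509.07045*, 2015.

H. Baniecki, P. Biecek, and M. Pawelczyk. LinMix: Data mixing as linear domain attribution. *arXiv:2610.37390*, 2026.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, 1962.

M. F. Chen et al. Olmix: A framework for data mixing throughout LM development. *arXiv:2602.12237*, 2026.

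A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numerica*, 2015.

R. Dai and S. Zheng. Explaining data mixing scaling laws. *arXiv:2606.08167*, 2026.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In *STOC*, 2022.

A. Eskenazis, P. Ivanisvili, and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023:17, 2023.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. *arXiv:2407.01492*, 2024.

Y. Mao and H. Du. Data mixing as mixture experiment: Response surface methodology and optimal design for large language model pretraining. *arXiv:2608.23922*, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

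I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. *arXiv:2609.38011*, 2026.

## A APPENDIX

Let $V$ be one coordinate of $U$, with density $p$ and distribution function $F$. Put $T=\min(F,1-F)$, so that $T(V)$ is uniform on $(0,1/2)$. The density is $ae^{at}$ on $t<0$, or $e^{at-e^t}/\Gamma(a)$ on $\mathbb R$. In both cases $\mathbb Ee^{2V}<\infty$, and on the support
$$T\le Cp,\qquad p(t)\le Ce^{-a|t|},\qquad p(t)\ge ce^{at}\ \text{ for }t<0. \tag{7}$$
For the right tail of the Gamma law, the first bound holds because $(\log p)'\le-1$ for large $t$. It follows from (7) that $e^{|t|}\le CT(t)^{-1/a}$. We write $E_l^{k}$ for $E_l$ acting on coordinate $k$.

**Lemma A.1.** *Let $h$ be continuously differentiable with $\|h\|<\infty$, and put $\rho_l=\min(1,2^{-l}/T)$. For $l\ge0$,*
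$$\|h-E_lh\|^2\le C\,\mathbb E\big[|h'|^2\rho_l^2\big],\qquad \mathbb E|h-\mathbb Eh|\le C\,\mathbb E|h'|.$$
*Consequently, every regular $f$ satisfies $\mathbb E(f-\mathbb Ef)^4\le C$.*

**Proof** Let $H=h\circ F^{-1}$ and $\bar y=\min(y,1-y)$. By (7), $|H'(y)|\le C|h'(F^{-1}(y))|/\bar y$. Let $l\ge1$ and $\delta=2^{-l}$. On an interior dyadic cell, the integrated squared deviation of $H$ from its average is at most $\delta^2\int|H'|^2$. On the first cell, Hardy's inequality gives
$$\int_0^\delta|H-H(\delta)|^2\le4\int_0^\delta y^2|H'|^2,$$
and the last cell is symmetric. Hence $\|h-E_lh\|^2\le4\int\min(\bar y,2^{-l})^2|H'|^2$, which gives the first bound. For $l=0$, apply Hardy's inequality on both halves with the constant $H(1/2)$.

The second bound follows from $\mathbb E|h-H(1/2)|\le\int|h'|T\,dt$ and (7).

The case $l=0$ and the Efron–Stein inequality give $\operatorname{Var}g\le C\,\mathbb E|\nabla g|^2$ in any dimension. A regular $f$ has $|\nabla f|\le1$. Apply this inequality to $f$ and then to $(f-\mathbb Ef)^2$. □

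**Lemma A.2.** *Let $f$ be a trace law and $u\in\mathbb R^K$.*

1. *There are a unit vector $\psi$ and positive semidefinite operators $P_k$ with $\sum_kP_k\preceq I$, all continuous in $u$, with the following property. With $M_s=I-s\psi\psi^\top$, every set $A$ of $m\ge1$ sources satisfies*
$$\partial_Af(u)=(-1)^m\sum_{\text{orderings }(k_1,\dots,k_m)\text{ of }A}\int_0^1\langle\psi,P_{k_m}M_sP_{k_{m-1}}\cdots M_sP_{k_1}\psi\rangle\,ds. \tag{8}$$
2. *The function $f$ is regular.*
3. *The function $z\mapsto f(u+2\operatorname{artanh}z)$ extends holomorphically to the unit polydisc, with imaginary part at most $\pi/2$ in absolute value. It belongs to the Hardy space $H^2$, and $\sum_{A\ne\emptyset}|\partial_Af(u)|^2\le2$.*

**Proof** Let $x=e^u$ and $Q=\Sigma_0+\sum_kx_k\Sigma_k$. Work in the space of $d\times d$ matrices with the Frobenius inner product. Let $\psi=Q^{-1/2}(\Sigma^*)^{1/2}/\sqrt{L(x)}$, and let $P_k$ be left multiplication by $x_kQ^{-1/2}\Sigma_kQ^{-1/2}$. For small $z$ and $Z=\sum_kz_kP_k$,
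$$\frac{L\big((x_k(1+z_k))_k\big)}{L(x)}=\langle\psi,(I+Z)^{-1}\psi\rangle=1-t,\qquad t=\langle\psi,Z(I+Z)^{-1}\psi\rangle .$$
The Sherman–Morrison formula gives $\langle\psi,Z(I+M_sZ)^{-1}\psi\rangle=t/(1-st)$. Integrating over $s$ and expanding,
$$\log(1-t)=\sum_{m\ge1}(-1)^m\int_0^1\langle\psi,Z(M_sZ)^{m-1}\psi\rangle\,ds .$$
The coefficient of $\prod_{k\in A}z_k$ is $\partial_Af(u)$, which proves (8).

The same expansion gives
$$w_k=\langle\psi,P_k\psi\rangle,\qquad\partial_kw_k=w_k+w_k^2-2\|P_k\psi\|^2 .$$
Since $w_k^2\le\|P_k\psi\|^2\le w_k$, the inequalities (3) follow.

For part 3, note that $e^{2\operatorname{artanh}z}=(1+z)/(1-z)$ has positive real part. When every $x_k$ has positive real part, $Q$ has positive definite Hermitian part, and so does $Q^{-1}$. Hence $\operatorname{Re}L>0$, and the principal logarithm gives the extension.

Let $g(z)=f(u+2\operatorname{artanh}z)-f(u)$. On a centered torus of radius less than one, $g^2$ has mean $g(0)^2=0$. The mean of $|g|^2$ is therefore twice that of $(\operatorname{Im}g)^2$, and so is at most $\pi^2/2$. By Parseval's identity, the squared Taylor coefficients of $g$ sum to at most $\pi^2/2$. The coefficient of $\prod_{k\in A}z_k$ is $2^{|A|}\partial_Af(u)$, which gives the last claim. □

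### Proof of Proposition 3.1

*Part 1.* We prove an inequality in one variable and then take tensor powers. Regard $h=\sum_jc_jz^j\in H^2$ also as a function of real $t$, through $z=\tanh(t/2)$. Put $v(h)=\sum_{j\ge1}|c_j|^2$. By Cauchy–Schwarz, $|h(t)|^2\le e^{|t|}\|h\|_{H^2}^2$ and
$$\Big|\frac{dh}{dt}\Big|^2\le v(h)\frac{(1-z^2)^2}4\sum_{j\ge1}j^2z^{2j-2}=v(h)\frac{\cosh t}4 .$$
Since $a>1$, we have $\mathbb Ee^{|V|}<\infty$, so $\|h\|\le C\|h\|_{H^2}$.

Let $\gamma=(1-1/a)/4$. Lemma A.1 and the bound $\rho_l^2\le(2^{-l}/T)^{2\gamma}$ give
$$\|h-E_lh\|^2\le Cv(h)\,4^{-\gamma l}\,\mathbb E\,T^{-1/a-2\gamma}\le Cv(h)\,4^{-\gamma l}.$$
Consequently,
$$\sum_{l\ge1}2^{\gamma l}\|\Delta_lh\|^2\le Cv(h). \tag{9}$$

Let $\omega_t$ be the Poisson measure on the unit circle for the point $\tanh(t/2)$. Its density relative to the uniform measure lies between $e^{-|t|}$ and $e^{|t|}$. Thus $\omega=\mathbb E\,\omega_V$ has bounded density. Since $\int h\,d\omega_t=h(t)$,
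$$\int|h|^2d\omega_t=|h(t)|^2+\int|h-h(t)|^2d\omega_t\ge|h(t)|^2+e^{-|t|}v(h).$$
Average over $t=V$ and use (9). With $\Delta_0=E_0$ and some $c_1\in(0,1)$, we get
$$\int|h|^2d\omega\ \ge\ \|\Delta_0h\|^2+\sum_{l\ge1}(1+c_12^{\gamma l})\|\Delta_lh\|^2\ \ge\ \sum_{l\ge0}r^l\|\Delta_lh\|^2,$$
where $r=2^{c_1\gamma}>1$. The last step uses $y^{c_1}\le1+c_1y$.

The two outer expressions are bounded nonnegative Hermitian forms on $H^2$. If operators satisfy $0\preceq X\preceq Y$, then $X^{\otimes K}\preceq Y^{\otimes K}$. The $K$-th tensor power of $H^2$ is the Hardy space of the polydisc, which contains $f-\mathbb Ef$ by Lemma A.2. Therefore
$$\sum_{S\ne\emptyset}r^{\ell(S)}f_S^2\le\int|f-\mathbb Ef|^2d\omega^{\otimes K}=\operatorname{Var}f+\mathbb E\int|f-f(U)|^2\,d\omega_{U_1}\cdots d\omega_{U_K}.$$
For fixed $U$, the function $(f-f(U))^2$ lies in $H^1$ and vanishes at $U$, so its Poisson integral there is zero. The last integral thus equals $2\int(\operatorname{Im}f)^2\le\pi^2/2$. Since $\operatorname{Var}f\le C$, part 1 follows.

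*Part 2.* We have $\sum_{l\ge0}\rho_l^2\le C\log(1/T)$, so Lemma A.1 gives
$$\sum_S\ell(S)f_S^2=\sum_k\sum_{l\ge0}\|f-E_l^kf\|^2\le C\sum_k\mathbb E\big[w_k^2\log(1/T(U_k))\big].$$
We claim that every $w:\mathbb R\to[0,1]$ with $|w'|\le w$ satisfies
$$\mathbb E\big[w(V)^2\log(1/T(V))\big]\le C\,\mathbb Ew(V). \tag{10}$$
Apply the claim to each $w_k$ with the other coordinates fixed. Since $\sum_kw_k\le1$, we obtain $\sum_S\ell(S)f_S^2\le C$, which implies part 2.

To prove (10), note that
$$e^{-|t|}w(0)\le w(t)\le e^{|t|}w(0). \tag{11}$$
Hence $w(t)^2\le w(t)\le Ce^{|t|}\,\mathbb Ew(V)$. If $a>1$, this suffices, because $\mathbb E[T^{-1/a}\log(1/T)]$ is finite. If $a=1$, it handles the event $V\ge-1$, by Cauchy–Schwarz and $\mathbb Ee^{2V}<\infty$.

For $a=1$ and $t=-s<-1$, (7) gives $\log(1/T(t))\le C(1+s)$. The function $\eta(s)=e^{-s}w(-s)$ is nonincreasing and at most $e^{-s}$. The remaining part of the left side of (10) is at most a constant times
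$$\int_0^\infty(1+s)e^s\eta^2\,ds=\int_0^\infty2se^s\eta\,(-\eta')\,ds\le2\int_0^\infty s(-\eta')\,ds=2\int_0^\infty\eta\,ds .$$
By (7), the last integral is at most $C\,\mathbb Ew(V)$.

*Part 3.* Apply Lemma A.1 with $l=0$ successively in the coordinates of a nonempty set $A$. For a constant $C_1$,
$$\Big\|\prod_{k\in A}(I-E_0^k)f\Big\|^2\le C_1^{|A|}\|\partial_Af\|^2 .$$
The left side is the sum of $f_S^2$ over those $S$ whose sources include $A$. Divide by $C_1^{|A|}$, sum over $A$, and use Lemma A.2:
$$\sum_S\big((1+1/C_1)^{|S|}-1\big)f_S^2\le2 .$$
So the terms with $|S|>m$ contribute at most $Ce^{-cm}$. The terms containing a letter of level above $l$ contribute at most
$$\sum_k\|f-E^k_lf\|^2\le CK\,\mathbb E\rho_l^2\le CK2^{-l}.$$
Every other term has $\ell(S)\le ml$. □

The next two lemmas reduce the number of sources and the dimension, respectively.

**Lemma A.3.** *If $f$ is regular, there is a set $J$ of at most $C9^D/\epsilon^4$ sources such that deleting from $f^{\le D}$ all terms with a source outside $J$ changes it by at most $\epsilon$ in norm.*

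**Proof** The binary digits of the $F(U_k)$ are independent fair bits, and $\phi_S$ depends on at most $\ell(S)$ of them. Bonami's inequality states that $\|g\|_4\le3^{D/2}\|g\|_2$ for a polynomial of degree at most $D$ in independent signs (O'Donnell, 2014, Chapter 9). By duality and Hölder's inequality, every $g\in L^2$ therefore satisfies
$$\|g^{\le D}\|_2^2\le3^D\|g\|_{4/3}^2\le3^D\|g\|_1\|g\|_2 .$$
Let $\bar w_k=\mathbb Ew_k$ and $g_k=f-E_0^kf$. Lemma A.1 gives $\|g_k\|_1\le C\bar w_k$ and $\|g_k\|_2^2\le C\bar w_k$. Take $J=\{k:\bar w_k>\delta\}$, so that $|J|\le1/\delta$. The deleted terms have squared norm at most
$$\sum_{k\notin J}\|g_k^{\le D}\|^2\le C3^D\sum_{k\notin J}\bar w_k^{3/2}\le C3^D\sqrt\delta .$$
Choose $\delta=c\epsilon^4/9^D$. □

**Lemma A.4.** *Let $\psi$ be a unit vector in a real Hilbert space. For $j\le m$, let $B_j(\zeta)=\sum_{i=1}^\nu\zeta_iB_{j,i}$ have norm at most one on the complexified space whenever all $|\zeta_i|=1$. For each $m$-element set $S\subseteq[\nu]$, let $t_S$ be the coefficient of $\prod_{i\in S}\zeta_i$ in $\langle\psi,B_m(\zeta)\cdots B_1(\zeta)\psi\rangle$.*

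*For $0<\eta<1$, the array $(t_S)$ is within $\eta$ in $\ell_2$ of an array*
$$\tilde t_S=\sum_{\text{orderings }(i_1,\dots,i_m)\text{ of }S}W^m_{i_m}\cdots W^1_{i_1}$$
*whose matrices have at most $R=\lceil4m^22^m/\eta^2\rceil$ rows and columns. These matrices can be taken from a fixed list of log-cardinality at most $m\nu R^2\log(Cm\nu R/\eta)$.*

**Proof** Extend the inner product bilinearly. Let $\psi_j(\zeta)=B_j(\zeta)\cdots B_1(\zeta)\psi$. For $|A|=j$, let $\psi_{j,A}$ be its coefficient of $\prod_{i\in A}\zeta_i$. By Parseval's identity on the torus, the operator $G_j=\sum_A\psi_{j,A}\psi_{j,A}^\top$ has trace at most one. Let $\Pi_j$ project onto its $R$ leading eigenvectors, or onto its range if that is smaller. Then
$$\|(I-\Pi_j)G_j(I-\Pi_j)\|\le1/R .$$

Replace the product by $B_m\Pi_{m-1}B_{m-1}\cdots\Pi_1B_1$. By telescoping, the polynomial changes by
$$\sum_{j=1}^{m-1}\langle\chi_j(\zeta),(I-\Pi_j)\psi_j(\zeta)\rangle,\qquad\chi_j=(B_m\Pi_{m-1}\cdots\Pi_{j+1}B_{j+1})^\top\psi .$$
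The vector $\chi_j$ has norm at most one on the torus, so its coefficients satisfy $\sum_{A'}\|\chi_{j,A'}\|^2\le1$. The $S$-coefficient of the $j$-th summand is
$$\sum_{A\subseteq S,\ |A|=j}\langle\chi_{j,S\setminus A},(I-\Pi_j)\psi_{j,A}\rangle,$$
which has at most $2^m$ terms. By Cauchy–Schwarz, the sum of its squares over $S$ is at most
$$2^m\sum_{A'}\sum_A\langle\chi_{j,A'},(I-\Pi_j)\psi_{j,A}\rangle^2\le2^m/R .$$
The total error is thus at most $m2^{m/2}R^{-1/2}\le\eta/2$.

Let $\Pi_0=\Pi_m=\psi\psi^\top$, and write $\Pi_jB_{j,i}\Pi_{j-1}$ in orthonormal bases of the ranges, padding with zeros. The entries lie in $[-1,1]$. Rounding them to a grid of mesh $\delta$ changes each factor by at most $\nu R\delta$ in norm on the torus. It therefore changes the product by at most $(1+\nu R\delta)^m-1$. For $\delta=\eta/(4m\nu R)$ this is at most $\eta/2$, and Parseval's identity transfers the bound to the coefficients. There are at most $m\nu R^2$ entries. □

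### Proof of Proposition 3.2

Take $J$ from Lemma A.3 with accuracy $\epsilon/2$. There are $\nu\le2^D|J|$ letters $i=(k_i,\phi_i)$ with source in $J$ and level $l_i\le D$.

For centered $\phi\in L^2$, define $\beta_\phi(t)=\mathbb E[\phi(V)1\{V>t\}]/p(t)$ on the support. Fubini's theorem gives, for Lipschitz $h$,
$$\mathbb E[h\phi]=\mathbb E[h'\beta_\phi]. \tag{12}$$
The numerator of $\beta_\phi$ is at most $\|\phi\|_\infty T$ in absolute value. By (7), a Haar function of level $l$ thus has $\|\beta_\phi\|_\infty\le C2^{l/2}$. So there is a constant $\theta\in(0,1)$ with
$$\sum_{\text{Haar }\phi}\theta^{\operatorname{level}(\phi)}\|\beta_\phi\|_\infty\le1 .$$
The mixed derivatives $\partial_Af$ are bounded by Lemma A.2. If $A$ is the set of sources of $S$, repeated use of (12) gives
$$f_S=\mathbb E\Big[\partial_Af(U)\prod_{i\in S}\beta_{\phi_i}(U_{k_i})\Big]. \tag{13}$$

We now absorb this expectation into the Hilbert space. Consider square-integrable functions of $(U,s)$ with values in the space of Lemma A.2, where $s$ is independent and uniform on $[0,1]$. Then $\psi(U)$ is a unit vector. Let $M_s$ and
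$$Z(\zeta)=-\sum_i\zeta_i\theta^{l_i}\beta_{\phi_i}(U_{k_i})P_{k_i}(U)$$
act pointwise. On the torus, $Z=\sum_kc_kP_k$ with $|c_k|\le1$. It is a contraction, because
$$\Big|\sum_kc_k\,y^*P_ky'\Big|\le\sum_k\|P_k^{1/2}y\|\,\|P_k^{1/2}y'\|\le\|y\|\,\|y'\| .$$

For each $m\le D$, take $B_1=\dots=B_{m-1}=M_sZ$ and $B_m=Z$. By (8) and (13), the array of Lemma A.4 satisfies $t_S=\theta^{\ell(S)}f_S$ whenever $S$ has distinct sources. Apply that lemma with $\eta=\epsilon\theta^D/(2\sqrt D)$, and multiply each matrix of letter $i$ by $\theta^{-l_i}$.

With $g_\emptyset=\mathbb Ef$, this gives a law of the form (4). Its coefficients differ from the retained $f_S$ by at most $\sqrt D\,\theta^{-D}\eta=\epsilon/2$ in $\ell_2$. The quantities $|J|$, $\nu$, $R$ and $1/\eta$ are all at most $(2^D/\epsilon)^C$. Counting the choices of $J$ and of the rounded matrices gives the size of the list. □

### Proof of Theorem 3.2 and the upper bounds in Theorem 3.1

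We first construct a finite list that approximates every centered member of $\mathcal F$ within $\epsilon/2$.

For trace laws, combine Propositions 3.1 and 3.2. Take $D$ of order $\log(1/\epsilon)$ if $a>1$, of order $\epsilon^{-2}$ if $a=1$, and of order $\log(1/\epsilon)\log(K/\epsilon)$ if $a<1$. The log-cardinality $(2^D/\epsilon)^C\log K$ then has the form of the corresponding upper bound in Theorem 3.1.

For regular functions, take $D$ of order $\epsilon^{-2}$ and use Lemma A.3. After $J$ is chosen, at most $(1+2^D|J|)^D\le e^{C/\epsilon^4}$ coefficients remain, each bounded by $C$. Rounding them gives log-cardinality at most $e^{C/\epsilon^2}\log K+e^{C/\epsilon^4}$.

Replace each element of the list by a centered member of $\mathcal F$ within distance $\epsilon/2$, and discard the element if there is none. This gives an $\epsilon$-net $\mathcal G$ whose members have bounded fourth moments, by Lemma A.1.

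For two independent runs $(U,y)$ and $(U',y')$, the statistic
$$\tfrac12(y-y')\big(g(U)-g(U')\big)$$
has mean $\mathbb E[f^\circ g]$. By Cauchy–Schwarz, its variance is bounded in terms of $B$, $a$ and $\sigma$. Average it over groups of order $\epsilon^{-4}$ pairs, and let $\hat\kappa_g$ be the median over order $\log(2|\mathcal G|)$ groups. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability $0.9$, every $\hat\kappa_g$ is within $\epsilon^2$ of $\mathbb E[f^\circ g]$ and the sample mean $\bar y$ is within $\epsilon$ of $\mathbb Ef^\circ$.

Let $\hat g$ minimize $\|g\|^2-2\hat\kappa_g$ over $\mathcal G$. Its squared distance to $f^\circ-\mathbb Ef^\circ$ exceeds the minimum over $\mathcal G$ by at most $4\epsilon^2$. Hence $\hat f=\bar y+\hat g$ has error at most $\inf_{f\in\mathcal F}\|f-f^\circ\|+4\epsilon$. Rescale $\epsilon$ and absorb the factor $\epsilon^{-4}$ into the stated bounds.

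The upper bounds of Theorem 3.1 are the case in which $f^\circ$ is a trace law, where $B\le C$ by Lemma A.1. □

### Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, the log-loss is $f+(1-\alpha)\log n$ for a trace law $f$. Make $C\epsilon^{-2}\log^2\lambda$ runs at a fixed $x$ and at $x/2$. With probability $0.9$, they give an estimate with $|\hat\alpha-\alpha|\le c\epsilon/\log\lambda$.

Subtract $(1-\hat\alpha)\log n$ from fresh runs, which leaves $f+(\hat\alpha-\alpha)\log n$. Since $1/n$ has the form (2), $\log n$ has a bounded fourth central moment. Also, adding a constant to $f$ preserves the class of trace laws. The remainder is therefore within $C|\hat\alpha-\alpha|$ of that class. Apply Theorem 3.2, add back $(1-\hat\alpha)\log n$, and subtract $\hat\alpha\log\lambda$.

For Corollary 3.2, let $a>1$ and $\phi(t)=t-\mathbb EV$. Then $\beta_\phi>0$ in the interior of the support. By (12), (11) and $\mathbb Ee^{|V|}<\infty$,
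$$-\operatorname{Cov}(f,U_k)=\mathbb E[w_k\beta_\phi(U_k)]\ge c\,\mathbb Ew_k .$$
When $\Sigma_0=0$ we have $\sum_kw_k=1$, so Bessel's inequality gives $\operatorname{Var}f\ge c/K$. Apply Theorem 3.1 with $\epsilon^2=c\delta/K$.

For $a<1$, the bound $\operatorname{Var}f\le C$ shows that $r^2\ge1-\delta$ forces error at most $C\sqrt\delta$. The lower bound of Theorem 3.1, proved below, then applies. □

**Lemma A.5.** *Let $f$ be uniform on a finite family of trace laws, all lying between $f_0$ and $f_0+\log2$ pointwise. If $\Pr(\|f-g\|\le\epsilon)\le e^{-H}$ for every fixed $g$, then $N_a(K,\epsilon)\,I_\sigma\ge\frac23H-\log2$.*

**Proof** This is a form of Fano's inequality. Given the past and the next query, the mean of a run has variance at most one. The Gaussian channel bound and the chain rule then show that $N$ runs carry mutual information at most $NI_\sigma$ about $f$.

Success has probability at least $2/3$ under the joint law of $(f,\hat f)$, and at most $e^{-H}$ under the product of the marginals. The data processing inequality gives $NI_\sigma\ge\frac23H-\log2$. □

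### Proof of Proposition 4.1

By (7), $\mathbb E\min(1,1/(\Lambda\xi_1))$ is at most $C/\Lambda$, $C(\log\Lambda)/\Lambda$ or $C\Lambda^{-a}$, according as $a>1$, $a=1$ or $a<1$. For $C_0$ large, we therefore have $p_b\le1$ and
$$\Pr\Big(\sum_{k\le b}1/\xi_k\ge\Lambda\Big)\le b\,\mathbb E\min\Big(1,\frac1{\Lambda\xi_1}\Big)\le\frac12 . \tag{14}$$

The law (5) is the resistance of a series-parallel network, and
$$x_0L_A=1+\frac{x_0Y_A}{1+x_0Y_A}\in[1,2].$$
So the functions $f_A=\log L_A$ satisfy the pointwise condition of Lemma A.5.

Suppose that $|A\cap A'|\le b/2$. The following three events are independent:

- $x_0\in[1/2,1]$;
- $Y_{A'}\le1$;
- $x_k\le1/(4\Lambda)$ for some $k\in A\setminus A'$.

By (7) and (14), their probabilities are at least $c$, $1/2$ and $cp_b$. When all three hold, $x_0L_A\ge5/3$ and $x_0L_{A'}\le3/2$. Thus $\|f_A-f_{A'}\|^2\ge c_2p_b$ for a constant $c_2$. This exceeds $4\epsilon^2$ when the constant in the hypothesis is small enough.

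Form $b$ disjoint groups of $G=\lfloor(K-1)/b\rfloor$ sources, and build $A$ by choosing one source uniformly from each group. A ball of radius $\epsilon$ that contains $f_{A'}$ can contain $f_A$ only if $|A\cap A'|>b/2$. This has probability at most $2^bG^{-b/2}\le e^{-cb\log K}$, since $K>b^2$ and $b$ is large. Apply Lemma A.5. □

### Proof of Proposition 4.2

The recursion (6) describes a series-parallel network. Allow $\tau_v\in[1,2]$, and write $f_\tau=\log R_\emptyset$.

By induction, every $R_v$ is nondecreasing in $\tau$, and multiplying $\tau$ by $t\ge1$ multiplies $R_v$ by at most $t$. Each resistance therefore lies between its value for the all-ones table and twice that value. In particular, the pointwise condition of Lemma A.5 holds.

For a word $v=v_1\cdots v_m$, the chain rule gives
$$\pi_v^\tau:=\frac{\partial f_\tau}{\partial\log\tau_v}=\frac{R_v}{R_\emptyset}\prod_{j=1}^m\big(1+x_{j,v_j}R_{v_1\cdots v_j}\big)^{-2}.$$
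Let $\pi_v$ be its value for the all-ones table. The preceding comparisons yield
$$\tfrac124^{-m}\pi_v\le\pi_v^\tau\le2\pi_v,\qquad\sum_v\pi_v\le1. \tag{15}$$
By symmetry within each block, $\mathbb E\pi_v\le b^{-m}$.

Call a block *good* if $\max_k1/x_{j,k}\ge\Lambda$ and $\sum_k1/x_{j,k}\le3\Lambda$. For each $k$, consider the event that $1/x_{j,k}\in[\Lambda,2\Lambda]$ and the other reciprocals sum to less than $\Lambda$. These $b$ events are disjoint, and each makes the block good. By (7) and (14), a block is therefore good with probability at least $cp_b$.

Suppose that all blocks are good and $x_0\in[1/2,1]$. For the all-ones table, every resistance is then at most $3\Lambda$, and $R_v\ge\Lambda$ when $|v|=m$. The word $v$ that lists the scarcest source in each block thus has $\pi_v\ge16^{-m}/3$.

Now draw $\tau$ uniformly from $\{1,2\}^{[b]^m}$. Fix $g\in L^2$ and put $\Phi(\tau)=\mathbb E_U|f_\tau-g|$. For any fixed $u$ and $v$, pair the tables that differ only at $v$. By (15) and the triangle inequality,
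$$\mathbb E_\tau|f_\tau(u)-g(u)|\ge\tfrac{\log2}4\,4^{-m}\pi_v(u).$$
Choose $v$ as above and integrate over the good event. This gives $\mathbb E_\tau\Phi\ge(cp_b)^m\ge2\epsilon$.

By (15) again, changing one entry of $\tau$ changes $\Phi$ by at most $2b^{-m}$. McDiarmid's inequality gives
$$\Pr_\tau\big(\|f_\tau-g\|\le\epsilon\big)\le\Pr_\tau(\Phi\le\epsilon)\le e^{-\epsilon^2b^m/2}.$$
Apply Lemma A.5. □

### Proof of the lower bounds in Theorem 3.1

For $a>1$, use Proposition 4.1 with $b=\lfloor c\epsilon^{-2/(a-1)}\rfloor$. For $a=1$, use it with $b=\lfloor e^{c/\epsilon^2}\rfloor$.

For the two remaining claims, use Proposition 4.2 with $b=\lfloor(K-1)/m\rfloor$:

- If $a<1$, then $p_b\ge c$, and we may take $m=\lfloor c\log(1/\epsilon)\rfloor$.
- If $a=1$ and $\epsilon=1/K$, then $p_b\ge c/\log K$, and we may take $m=\lfloor c\log K/\log\log K\rfloor$.

In both cases $b\ge\sqrt K$ and $\epsilon\ge1/K$, so $\epsilon^2b^m\ge K^{m/2-2}$. This gives the stated bounds. □
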